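\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{{\it #1.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\ep}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cl}{\operatorname{cl}}

\title{A sharp integral test for forward backward stochastic differential equations and games with memory and L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much noise is needed to make a coupled forward backward stochastic differential equation (FBSDE) with memory well posed. The coefficients are Lipschitz functionals of the path, and the backward data are bounded up to a square integrable Brownian weight. The backward variable enters the forward drift in the direction of an additive L\'evy process $L$. Let $V(\ep)$ be the variance rate of $L$ once its jumps larger than $\ep$ are removed. If $\int_0^1 V(\ep)\,d\ep/\ep=\infty$, and $V(\ep)\ge c\ep^{\rho}$ for some $\rho<1$, then every such system has a unique solution on every time interval. If the integral is finite, there is a system with two solutions and a system with none. Thus some pure jump noises regularize equations with memory, but no non-Gaussian stable noise does. Under the first pair of conditions, we solve a class of time-advanced FBSDEs with Malliavin derivatives, and we obtain a unique Nash equilibrium for a class of concave games with affine dynamics, delay and noisy memory.
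\end{abstract}

\section{Introduction}
\label{sec: introduction}

This paper concerns the solvability of the forward backward systems which arise in stochastic games with memory. Dahl~\cite{Dahl} studies a game whose state $X$ is driven by a Brownian motion $B$ and by jumps. The coefficients depend on the delayed values $X(t-\delta_i)$ and on the noisy memories $\int_{t-\delta_i}^t X(s)dB(s)$ introduced by Dahl et al.~\cite{DMOR}. The adjoint equations are time-advanced, as in {\O}ksendal et al.~\cite{OSZ}, and contain Malliavin derivatives. The existence of a Nash equilibrium is assumed in~\cite{Dahl}, and Section 5 of that paper points out the lack of a general existence and uniqueness theory for time-advanced FBSDEs with jumps.

Without memory, noise makes coupled systems solvable on long time intervals. For nondegenerate diffusions this was shown by Ma et al.~\cite{MPY} and Delarue~\cite{Delarue}; see Shamarova and S\'a Pereira~\cite{SP} for jump diffusions. For symmetric $\alpha$-stable noise the model problem is the fractal Burgers equation, whose solutions stay smooth when $\alpha\ge1$, see Kiselev et al.~\cite{KNS} and, for a probabilistic approach, Zhang~\cite{Zhang}. With memory, the results known to us use monotonicity (Xu~\cite{Xu}, Carmona et al.~\cite{CFMS}), smallness (Aman and Manga~\cite{AM}), or a forward equation which does not involve the backward variable (Geiss et al.~\cite{GLRS}). The closest work is Hu et al.~\cite{HRT}. It extends the decoupling fields of Ma et al.~\cite{MWZZ} to path-dependent Brownian systems, and gives a solution as long as a dominating Riccati equation does not explode.

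Noisy memory records the Brownian motion, which can then be subtracted from the state (Remark~\ref{remark: B}). We therefore look for regularization in the remaining noise, a L\'evy process $L$. Our main result is that the deciding condition is
\[
L \text{ has a Gaussian part}\qquad\text{or}\qquad \int_{|\zeta|<1}\zeta^2\log\frac1{|\zeta|}\,\nu(d\zeta)=\infty,
\]
where $\nu$ is the L\'evy measure. The class of systems is defined in Section~\ref{sec: problem}. In it, $L$ is additive and the backward variable acts on the drift in the direction of $L$. In Section~\ref{sec: sufficient} we prove that the condition gives existence and uniqueness for every horizon. This needs a lower bound on the small jump variance, which follows from the condition when that variance is regularly varying. In Section~\ref{sec: necessary} we prove, with no regularity assumption on $\nu$, that existence and uniqueness both fail when the condition fails. The counterexamples use general Lipschitz functionals of the path. In particular, memory destroys the regularizing effect of $\alpha$-stable noise for every $\alpha<2$.

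The main difficulty in Section~\ref{sec: sufficient} is that a pure jump process with a drift added has a law singular to the original one, so Girsanov's theorem cannot remove the coupling. We remove it approximately by tilting the small jumps, and compare the tilts across dyadic scales. Perturbation of the jump measure goes back to Bismut~\cite{Bismut}, and our combination of a coupling with a change of measure is in the spirit of Kulik and Scheutzow~\cite{KS}. The counterexamples chain together infinitely many unstable viscous shocks. They borrow the exponential sensitivity of shock layers (Laforgue and O'Malley~\cite{LO}), the dithering of signal processing (Schuchman~\cite{Schuchman}), and the argument of Tsirelson~\cite{Tsirelson}.

Sections~\ref{sec: FBSDE} and~\ref{sec: games} apply the results to FBSDEs with Malliavin derivatives and to Nash equilibria.

\section{The problem}
\label{sec: problem}

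Let $B$ be a Brownian motion and $L$ an independent real L\'evy process, with Gaussian variance $\sigma_L^2\ge0$, L\'evy measure $\nu$ and compensated jump measure $\tilde N$. Unless stated otherwise, $(\mc F_t)_{t\in[0,T]}$ is the augmented filtration they generate. Put
\[
V(\ep)=\sigma_L^2+\int_{|\zeta|\le\ep}\zeta^2\nu(d\zeta).
\]
By Fubini's theorem, the condition in the introduction is the \emph{integral test}
\begin{equation}
\label{eq: test}
\int_0^1\frac{V(\ep)}{\ep}\,d\ep=\infty.
\end{equation}
For the positive results we also assume that, for some $c>0$ and $\rho\in(0,1)$,
\begin{equation}
\label{eq: lower}
V(\ep)\ge c\,\ep^{\rho},\qquad 0<\ep\le1.
\end{equation}
If $V$ is regularly varying at $0$, then \eqref{eq: test} forces its index to be zero, and \eqref{eq: lower} follows.

\begin{remark}
For $\alpha$-stable noise with $\alpha<2$ we have $V(\ep)=c\ep^{2-\alpha}$, and the test fails. For $\sigma_L=0$ and $\nu(d\zeta)=|\zeta|^{-3}\log^{-s}(1/|\zeta|)\bm 1_{|\zeta|<1/2}\,d\zeta$ with $s>1$, condition \eqref{eq: lower} holds, and the test holds exactly when $s\le2$.
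\end{remark}

Let $\mb D$ be the space of c\`adl\`ag paths $[0,T]\to\mb R^{d_1}$ with its Skorokhod $\sigma$-field. We write $|x|_t=\sup_{s\le t}|x(s)|$, and $\|\cdot\|_r$ for the norm of $L^r(P)$. The Brownian increments after time $t$ are denoted by $B^t=B(\cdot\vee t)-B(t)$. For a fixed vector $\bm e\in\mb R^{d_1}$, consider the system
\begin{align}
dX(t)&=b(t,X)dt+\sigma(t,X)dB(t)+\bm e\big[\beta(t,X,p(t))dt+dL(t)\big],
\label{eq: FSDE}\\
p(t)&=E\big[G(t,X,p,B^t)\,\big|\,\mc F_t\big]\quad\text{for a.e. }t,
\label{eq: BSDE}
\end{align}
with $X(0)$ given. A solution consists of an adapted c\`adl\`ag process $X$ and a progressively measurable $\mb R^{d_2}$-valued process $p$. The coefficients satisfy the following assumptions.

\begin{itemize}
\item[(A1)] The functions $b,\sigma,\beta$ are Borel and are bounded at $(x,p)=(0,0)$. Uniformly in $t$, they are Lipschitz in $p$ and in $x$ with respect to $|\cdot|_t$.
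\item[(A2)] The function $G$ is Borel, with $p$ ranging over $L^1([0,T];\mb R^{d_2})$. There are a Borel weight $\kappa$ and a number $K\ge1$ with $\|\kappa(t,B^t)\|_2\le K$ for all $t$, such that $|G(t,x,p,w)|\le\kappa(t,w)$ and
\[
|G(t,x,p,w)-G(t,x',p',w)|\le\kappa(t,w)\Big(|x-x'|_T+\int_t^T|p-p'|\,ds\Big).
\]
\end{itemize}

An ordinary BSDE with bounded Lipschitz data is the case $G=h(x)+\int_t^Tf(s,x,p(s))ds$. Delay is covered by (A1), and so is noisy memory once $\int_0^tXdB$ is made a component of the state. The dependence of $G$ on $t$ and $B^t$ accommodates advanced terms and Malliavin derivatives, see Section~\ref{sec: FBSDE}.

\begin{remark}
\label{remark: B}
The following example shows why $B$ does not appear in the test. Write $\cl(y)=\max(-1,\min(y,1))$. Take $L=0$, $T=1$, $dX=p\,dt+XdB$, and let $\Lambda=\int_0^1XdB$ be the noisy memory at time $1$. Since $X(1)-\Lambda-X(0)=\int_0^1p\,dt$, every constant $p\in[-1,1]$ solves $p(t)=E[\cl(X(1)-\Lambda-X(0))|\mc F_t]$.
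\end{remark}

\section{Sufficiency of the integral test}
\label{sec: sufficient}

\begin{theorem}
\label{thm: sufficient}
Assume \eqref{eq: test}, \eqref{eq: lower}, (A1) and (A2). Then, for every $T>0$, the system \eqref{eq: FSDE}--\eqref{eq: BSDE} has exactly one solution. It satisfies $p(t)=U(t,X)$, where $U$ is bounded and uniformly Lipschitz in the path.

This remains true for an $\mc F_0$-measurable $X(0)$, in any filtration for which $(B,L)$ is a L\'evy process, and also when $B$ is absent. The solution is a measurable function of $X(0)$ and the noise.
\end{theorem}

In this section, $C$ and $c$ denote positive constants which depend only on $T$, the law of $L$ and the data in (A1)--(A2). If $\sigma_L=0$, let $L^\ep(t)=\int_0^t\int_{|\zeta|\le\ep}\zeta\tilde N(ds,d\zeta)$. If $\sigma_L>0$, let $L^\ep$ be the Gaussian part of $L$ and redefine $V\equiv\sigma_L^2$. In both cases \eqref{eq: test} and \eqref{eq: lower} hold, and $d\langle L^\ep\rangle=V(\ep)dt$.

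A \emph{field} on $[t_0,T]$ is a Borel function $U(t,x)$ which is bounded by $K$ and uniformly Lipschitz with respect to $|\cdot|_t$. Put $\bar\beta(s,x)=\beta(s,x,U(s,x))$. Given a past $x$ up to time $t$ and an adapted c\`adl\`ag input $\ell$, let $X^{t,x}[\ell]$ solve the closed loop equation
\[
dX(s)=b(s,X)ds+\sigma(s,X)dB(s)+\bm e\big[\bar\beta(s,X)ds+d\ell(s)\big],\qquad s\ge t.
\]
We write $X^{t,x}=X^{t,x}[L]$, and use the version, jointly measurable in $(t,x)$, given by Picard iteration. Suppose that $M\ge1$, that $U$ is $KM$-Lipschitz on $[t,t_1]$ and that $t_1-t\le1/M$. The Burkholder and Gronwall inequalities give, for $r\ge2$,
\begin{equation}
\label{eq: stability}
\big\|\,|X^{t,x}[\ell]-X^{t,x'}[\ell']|_{t_1}\big\|_r\le C_r\Big(|x-x'|_t+\big\|\sup_{[t,t_1]}|\ell-\ell'|\big\|_r\Big),
\end{equation}
where $C_r$ does not depend on $M$.

We call $U$ a \emph{decoupling field} on $[t_0,T]$ if, for all $t\ge t_0$ and all $x$,
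\begin{equation}
\label{eq: field}
U(t,x)=E\big[G(t,X^{t,x},U(\cdot,X^{t,x}),B^t)\big].
\end{equation}
We will estimate all functionals like $G$ at once. A \emph{test functional at time $t$} is a real function $\Gamma(x,p,w)$ satisfying the two inequalities in (A2) with a weight $k(w)$ such that $\|k(B^t)\|_2\le1$. Put
\[
\Pi_t\Gamma(x)=E\big[\Gamma(X^{t,x},U(\cdot,X^{t,x}),B^t)\big].
\]
Let $m(t)$ be the least number $\ge1$ which is a Lipschitz constant of $\Pi_s\Gamma$ for every $s\in[t,T]$ and every test functional $\Gamma$ at time $s$. Then $m$ is nonincreasing, and a decoupling field is $Km(t)$-Lipschitz at time $t$.

Let $\Gamma$ be a test functional at time $t$, let $s\ge t$, and put $k_s=E[k(B^t)^2|\mc F_s]^{1/2}$. Freezing $p$ and $B^t$ on $[t,s]$ turns $\Gamma$ into $k_s$ times a test functional at time $s$. Hence, for any adapted pair $(X,p)$ which follows the closed loop after time $s$, we have $E[\Gamma(X,p,B^t)|\mc F_s]=\Gamma_s(X,p)$. Here $\Gamma_s$ also depends on $B^t$ up to time $s$, and
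\begin{equation}
\label{eq: conditioning}
|\Gamma_s|\le k_s,\qquad |\Gamma_s(x,p)-\Gamma_s(x',p')|\le k_s\Big(m(s)|x-x'|_s+\int_t^s|p-p'|\Big).
\end{equation}

The first lemma is the usual short time contraction, compare~\cite{HRT}.

\begin{lemma}
\label{lemma: local}
A decoupling field on $[t_1,T]$ with $m(t_1)\le M$ extends to a decoupling field on $[(t_1-c/M)^+,T]$ with $m\le CM$. If there is a decoupling field on $[0,T]$ with $m(0)<\infty$, then the conclusions of Theorem~\ref{thm: sufficient} hold.
\end{lemma}

\begin{proof}
Let $D\ge1$ and $\tau\le1/(DM)$. Consider two $KDM$-Lipschitz fields $U',U''$ extending $U$ to $[t_1-\tau,T]$, with operators $\Pi',\Pi''$. Treat the difference of the two drifts as an input. Then \eqref{eq: stability} and \eqref{eq: conditioning} with $s=t_1$ give, for $t\in[t_1-\tau,t_1]$,
\[
|\Pi'_t\Gamma(x)-\Pi''_t\Gamma(x')|\le C_1M\big(|x-x'|_t+\tau\sup|U'-U''|\big),
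\]
with $C_1\ge1$ independent of $D$. Take $D=C_1$ and $\tau=1/(2KC_1M)$. The right hand side of \eqref{eq: field} is then a contraction on the set of such extensions. Its fixed point has $m\le C_1M$.

For a decoupling field on $[0,T]$, the closed loop process solves \eqref{eq: FSDE}--\eqref{eq: BSDE} by the flow property. Let $(X,p)$ be any solution, and suppose that $p=U(\cdot,X)$ a.e.\ on $[t_1,T]$. Let $\Delta\le2K$ be the essential supremum of $|p-U(\cdot,X)|$ on $[t_1-\tau,t_1]\times\Omega$, where $\tau\le1/m(0)$. On this interval, $X$ solves the closed loop equation with an additional input bounded by $C\tau\Delta$. The same estimate, conditionally on $\mc F_t$, gives $\Delta\le Cm(0)\tau\Delta$. So $\Delta=0$ for a small fixed $\tau$, and uniqueness follows by backward induction. These arguments use only that the increments of the noise are independent of the past.
\end{proof}

The next lemma replaces Girsanov's theorem. Its point is that the Lipschitz constant $M$ does not occur in the first term of the bound.

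\begin{lemma}
\label{lemma: CM}
There are constants $q>1$, $r\ge4$ and $\gamma,\eta_0>0$ with the following property. In the setting of \eqref{eq: stability}, let $\Phi[\ell]=\phi(X^{t,x}[\ell],B^t)$, where $\phi$ is Borel and
\[
|\phi(\xi,w)|\le k(w),\qquad |\phi(\xi,w)-\phi(\xi',w)|\le Mk(w)|\xi-\xi'|_{t_1},\qquad \|k(B^t)\|_2\le1.
\]
Let $\theta$ be predictable on $[t,t_1]$, and put $\Theta=\int_t^\cdot\theta\,ds$ and $[\theta]=\|\sup|\theta|\|_r$. If $[\theta]<\infty$ and $0<\eta\le\eta_0$, then
\[
\big|E\Phi[L+\Theta]-E\Phi[L]\big|\le\Big(\frac{\Var\Phi[L]}{V(\eta^q)}\,E\int_t^{t_1}\theta^2ds\Big)^{1/2}+CM\Big(\eta^\gamma[\theta]+\frac{[\theta]^2}{\eta}\Big).
\]
\end{lemma}

\begin{proof}
Fix $q\in(1,1/\rho)$. Choose $\iota>0$ small and then $r\ge4$ large, so that
\[
1+\gamma:=\min\Big\{\frac{1-\iota+q}{2},\ 2-2\iota-q\rho,\ 1+\iota\Big(\frac r2-1\Big)-\frac{q\rho}2\Big\}>1.
\]
Define
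\[
\Delta(\theta)=E\Phi[L+\Theta]-E\Phi[L],\qquad A_\ep(\theta)=\frac1{V(\ep)}E\Big[\Phi[L]\int_t^{t_1}\theta\,dL^\ep\Big].
\]
The map $A_\ep$ is linear, and by the It\^o isometry,
\begin{equation}
\label{eq: A}
|A_\ep(\theta)|^2\le\frac{\Var\Phi[L]}{V(\ep)}\,E\int_t^{t_1}\theta^2ds.
\end{equation}
We first prove that
\begin{equation}
\label{eq: onescale}
|\Delta(\theta)-A_\ep(\theta)|\le CM\eta^{1+\gamma}\quad\text{if }[\theta]\le\eta\le\eta_0\text{ and }(\eta/2)^q\le\ep\le\eta^q.
\end{equation}

\emph{Step 1: truncation.} Write $V=V(\ep)\ge c\eta^{q\rho}$ and $\bar\eta=\eta^{1-\iota}$. Let $\bar\theta$ be $\theta$ truncated at $\pm\bar\eta$. Then $\|\sup|\theta-\bar\theta|\|_2\le\eta^{1+\iota(r/2-1)}$. By \eqref{eq: stability} and \eqref{eq: A}, replacing $\theta$ by $\bar\theta$ changes $\Delta$ and $A_\ep$ by at most $CM\eta^{1+\gamma}$. So we may assume $|\theta|\le\bar\eta$.

\emph{Step 2: change of measure.} Put $S=V^{-1}\int_t^\cdot\theta\,dL^\ep$ and $\chi=\bar\eta^2/V\le C\eta^{1+\gamma}$. For small $\eta_0$ we have $\langle S\rangle\le\chi\le1$, and the jumps of $S$ are bounded by $\bar\eta\ep/V\le\min(1/2,C\sqrt\chi)$. Hence $\|S(t_1)\|_4\le C\sqrt\chi$. The stochastic exponential $\mc E$ of $-S$ is a positive martingale with $E(\mc E-1)^2\le e^\chi-1$. Therefore $1-\mc E-S=\int(\mc E_--1)dS$ has $L^2$ norm at most $C\chi$.

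Let $dQ=\mc E(t_1)dP$. Evaluating $S$ and $\mc E$ at $t_1$, we have
\begin{align*}
&E\Phi[L+\Theta]-E^Q\Phi[L+\Theta]-A_\ep(\theta)\\
&\qquad=E\big[(\Phi[L+\Theta]-\Phi[L])S\big]+E\big[\Phi[L+\Theta](1-\mc E-S)\big].
\end{align*}
By H\"older's inequality and \eqref{eq: stability}, the right hand side is bounded by $CM\bar\eta\sqrt\chi+C\chi\le CM\chi$.

\emph{Step 3: coupling.} It remains to compare $E^Q\Phi[L+\Theta]$ with $E\Phi[L]$. If $\sigma_L>0$ they are equal, by Girsanov's theorem. Let $\sigma_L=0$. Enlarge the space so that the jump measure $N$ of $L$ consists of the points with $y\le1$ of a Poisson measure with intensity $ds\,\nu(d\zeta)\,dy$, $y\in[0,2]$. Under $Q$, the process $B$ is a Brownian motion, and the intensity on $\{y\le1\}$ is multiplied by
\[
g(s,\zeta)=1-\theta(s)\zeta\bm 1_{|\zeta|\le\ep}/V\in[1/2,3/2].
\]
Let $N'$ consist of the points with $y\le1/g$ where $g\ge1$, and of those with $y\le2-g$ where $g<1$. Its $Q$-compensator is $ds\,\nu(d\zeta)$. The points belonging to exactly one of $N$ and $N'$ have $Q$-compensator $|1-g|\,ds\,\nu(d\zeta)$. Moreover,
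\[
\int\zeta(1-g)d\nu=\theta,\qquad \int|\zeta||1-g|d\nu=|\theta|,\qquad \int\zeta^2|1-g|d\nu\le\bar\eta\ep.
\]
So $L'=L+\int_t^\cdot\int\zeta\,d(N'-N)$ is well defined, and $L'-L-\Theta$ is a $Q$-martingale with variance at most $\bar\eta\ep$. The pair $(B,L')$ has the same deterministic characteristics under $Q$ as $(B,L)$ has under $P$. It therefore has the same law, see~\cite[Sections II.4 and III.3]{JS}. Thus $E^Q\Phi[L']=E\Phi[L]$. By \eqref{eq: stability} under $Q$ and Doob's inequality,
\[
\big|E^Q\Phi[L+\Theta]-E^Q\Phi[L']\big|\le CM\sqrt{\bar\eta\ep}\le CM\eta^{1+\gamma}.
\]
This proves \eqref{eq: onescale}.

\emph{Step 4: summing over scales.} Let $[\theta]>0$, $\eta_j=2^{-j}\eta$ and $\ep_j=\eta_j^q$. Apply \eqref{eq: onescale} to $\eta_j\theta/[\theta]$, once with $\ep_j$ and once with $\ep_{j+1}$. The term $\Delta$ cancels, and linearity gives
\[
|A_{\ep_j}(\theta)-A_{\ep_{j+1}}(\theta)|\le CM\eta_j^\gamma[\theta].
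\]
If $[\theta]\le\eta$, choose $j$ with $\eta_{j+1}<[\theta]\le\eta_j$. Then \eqref{eq: onescale} gives $|\Delta(\theta)-A_{\ep_j}(\theta)|\le CM\eta_j^\gamma[\theta]$. Summing, $|\Delta(\theta)-A_{\ep_0}(\theta)|\le CM\eta^\gamma[\theta]$, and we conclude by \eqref{eq: A}. If $[\theta]>\eta$, then \eqref{eq: stability} gives $|\Delta(\theta)|\le CM[\theta]\le CM[\theta]^2/\eta$.
\end{proof}

We now apply this lemma on many short intervals. The variances add up to a bounded quantity, and this controls the growth of $m$.

\begin{lemma}
\label{lemma: apriori}
Let $U$ be a decoupling field on $[t_0,T]$ with $m(t_0)\le M$, where $M^{-3/\gamma}\le\eta_0$. Then, for $t_1\in[t_0,T]$,
\[
m(t_0)\le C\,m(t_1)\exp\Big(\frac{C(t_1-t_0)}{V(M^{-3q/\gamma})}\Big).
\]
\end{lemma}

\begin{proof}
Put $\eta=M^{-3/\gamma}$ and $V=V(\eta^q)$. Fix $t\in[t_0,t_1]$ and a test functional $\Gamma$ at time $t$. Take two pasts $x,x'$, and let $h=|x-x'|_t$ and $X=X^{t,x}$. Let $\tilde X$ have the past $x'$ and solve \eqref{eq: FSDE} with the given process $\bar\beta(s,X)$ in place of $\beta$. The terms along $\bm e$ cancel in $\tilde X-X$, so $\|\,|\tilde X-X|_{t_1}\|_r\le Ch$. Also, $\tilde X=X^{t,x'}[L+\Theta]$, where $\theta$ is a predictable version of $\bar\beta(s,X)-\bar\beta(s,\tilde X)$, and
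\begin{equation}
\label{eq: theta}
|\theta(s)|\le Cm(s)|\tilde X-X|_s.
\end{equation}

Divide $[t,t_1]$ by points $t=s_0<\dots<s_n=t_1$ into $n\le CM$ intervals of length at most $1/M$. Write $E_j$ and $\Var_j$ for the expectation and variance given $\mc F_{s_j}$. By \eqref{eq: conditioning}, the function $v_j(\xi)=\Gamma_{s_j}(\xi,U(\cdot,\xi))$ is bounded by $k_{s_j}$ and is $CMk_{s_j}$-Lipschitz. Let $\hat X^j$ be the closed loop continuation of $\tilde X$ from time $s_j$, and put
\[
Z_j=v_j(\tilde X),\qquad \hat Z_{j+1}=v_{j+1}(\hat X^j).
\]
Then $Z_0=\Pi_t\Gamma(x')$ and $E_j\hat Z_{j+1}=Z_j$. Lemma~\ref{lemma: CM}, applied conditionally on $\mc F_{s_j}$, gives
\begin{equation}
\label{eq: step}
|E_jZ_{j+1}-Z_j|\le\Big(\frac{\Var_j\hat Z_{j+1}}{V}E_j\int_{s_j}^{s_{j+1}}\theta^2ds\Big)^{1/2}+CMk_{s_j}\Big(\eta^\gamma R_j+\frac{R_j^2}{\eta}\Big).
\end{equation}
Here $R_j=(E_j\sup|\theta|^r)^{1/r}$, so $\|R_j\|_r\le CMh$.

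Keep $M$ and $\Gamma$ fixed and let $h\to0$. All error terms below are uniform in $x$ and $x'$. The expectations of the last terms in \eqref{eq: step} sum to at most $CM^3\eta^\gamma h+O(h^2)=Ch+O(h^2)$. Next,
\[
|\hat Z_{j+1}^2-Z_{j+1}^2|\le k_{s_{j+1}}^2\min\big(2,\,CM|\hat X^j-\tilde X|_{s_{j+1}}\big).
\]
The last distance is $O(h)$ in $L^2$ by \eqref{eq: stability}, and $k_{s_{j+1}}^2$ is a fixed integrable variable. Consequently,
\[
\sum_jE\Var_j\hat Z_{j+1}=\sum_j\big(E\hat Z_{j+1}^2-EZ_j^2\big)\le EZ_n^2+o(1)\le1+o(1).
\]
Sum \eqref{eq: step}, and use the Cauchy--Schwarz inequality and \eqref{eq: theta}, to get
\[
|EZ_n-\Pi_t\Gamma(x')|\le Ch\Big(1+\Big(\frac1V\int_t^{t_1}m^2ds\Big)^{1/2}\Big)+o(h).
\]
On the other hand, $\Pi_t\Gamma(x)=Ev_n(X)$, so \eqref{eq: conditioning} gives
\[
|EZ_n-\Pi_t\Gamma(x)|\le Ch\Big(m(t_1)+\int_t^{t_1}m\,ds\Big).
\]
By subdividing the segment between two arbitrary pasts, we remove the term $o(h)$ and obtain a Lipschitz bound for $\Pi_t\Gamma$. This bound is independent of $\Gamma$ and nonincreasing in $t$. Since $V\le V(1)$, it yields
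\[
m(t)^2\le Cm(t_1)^2+\frac CV\int_t^{t_1}m(s)^2ds.
\]
Gronwall's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: sufficient}]
Put $\lambda=9q/\gamma$ and $\tau(M)=c_0V(M^{-\lambda})\log M$, with $c_0$ small. We claim that for $M\ge M_0$, with $M_0$ large, a decoupling field on $[t_1,T]$ with $m(t_1)\le M$ extends to $[(t_1-\tau(M))^+,T]$ with $m\le M^2$.

Suppose that it has been extended part of the way with $m\le M^2$. Lemma~\ref{lemma: local} extends it by a further $c/M^2$, or to the endpoint if that is closer, with $m\le CM^2\le M^3$. Lemma~\ref{lemma: apriori}, used with $M^3$, improves this bound to $m\le CM^{1+Cc_0}\le M^2$. The claim follows after finitely many repetitions.

Start at time $T$, where \eqref{eq: field} defines $U$ and $m(T)=1$. Apply the claim successively with $M_k=M_0^{2^k}$, $k\ge0$. Since $V$ is nondecreasing,
\[
\sum_k\tau(M_k)\ge\frac{c_0}{\lambda}\sum_k\int_{M_{k+1}^{-\lambda}}^{M_k^{-\lambda}}\frac{V(\ep)}{\ep}\,d\ep=\infty.
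\]
So time $0$ is reached in finitely many steps, and Lemma~\ref{lemma: local} applies.
\end{proof}

\section{Necessity of the integral test}
\label{sec: necessary}

When the test fails, the simplest forward equation already gives counterexamples. In this section $B$ is one-dimensional and
\begin{equation}
\label{eq: simple}
dX(t)=p(t)dt+dL(t),\qquad X(0)=0.
\end{equation}

\begin{theorem}
\label{thm: necessary}
Let $L$ be any L\'evy process for which \eqref{eq: test} fails, and let $T>0$.
\begin{enumerate}
\item[$(i)$] There is a Borel functional $G_0$ with values in $[-1,1]$, Lipschitz in the supremum norm, such that \eqref{eq: simple} together with $p(t)=E[G_0(X,B)|\mc F_t]$ has at least two solutions.
\item[$(ii)$] There are another such functional $G_0$ and a Borel function $\Sigma$ with $|\Sigma|\le2$, such that \eqref{eq: simple} together with $p(t)=E[\Sigma(t,B^t)G_0(X,B)|\mc F_t]$ has no solution.
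\end{enumerate}
\end{theorem}

Both systems satisfy (A1)--(A2) with the state $(X,B)$. Together with Theorem~\ref{thm: sufficient}, this gives the following characterization.

\begin{corollary}
Suppose that $V$ satisfies \eqref{eq: lower} or is regularly varying at $0$, and fix $T>0$. The following are equivalent:
\begin{enumerate}
\item[$(a)$] The integral test \eqref{eq: test} holds.
\item[$(b)$] Every system \eqref{eq: FSDE}--\eqref{eq: BSDE} satisfying (A1)--(A2) has a solution.
\item[$(c)$] Every such system has at most one solution.
\end{enumerate}
\end{corollary}

The building block of the counterexamples is an amplifier. In a time of order $nV(e^{-2n})+n^{-2}$, it turns an input which is exponentially small in $n$ into an almost maximal value of $p$.

\begin{lemma}
\label{lemma: block}
Assume $\sigma_L=0$. Let $n$ be sufficiently large, depending only on $L$, and let $\varrho\in[1/2,1]$. Put
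\[
\ep=e^{-2n},\qquad \omega=e^{-n/32},\qquad v=4V(\ep)+n^{-3},\qquad \tau=nv.
\]
There is a Borel function $H(x,w,a)\in[-1,1]$ of $a\in\mb R$ and of the increments of $(x,w)$ on $[0,\tau]$ with the following properties. It is $e^{7n}$-Lipschitz in $(x,w)$ and $1$-Lipschitz in $a$. In any filtration for which $(B,L)$ is a L\'evy process, and for any $\mc F_0$-measurable $a$, the system
\[
dX=p\,dt+dL,\qquad p(t)=\varrho E[H(X,B,a)|\mc F_t],\qquad t\in[0,\tau],
\]
has a unique solution. Moreover $p(0)=\varrho\Psi(a)$, where $\Psi:\mb R\to[-1,1]$ is continuous and
\[
\Psi(\omega)\ge1-3\omega,\qquad \Psi(-\omega)\le-1+3\omega.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the functional.} Let $\phi$ be the odd $1$-Lipschitz function with $\phi(\zeta)=\zeta$ for $|\zeta|\le\ep/2$ and $\phi(\zeta)=0$ for $|\zeta|\ge\ep$. Let $\mu$ be the drift of $L$ relative to the truncation function $\phi$. Define $\varsigma>0$ by $\varsigma^2+\int\phi^2d\nu=\varrho^2v$. For $z=x+\varsigma w$, remove the large jumps by putting
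\[
\hat z(t)=z(t)-z(0)-\mu t-\sum_{0<s\le t}\big(\Delta z(s)-\phi(\Delta z(s))\big).
\]
Let $F(y)=\tanh(y/2)$, and let $\vartheta$ solve
\[
\vartheta(s)=\frac{\hat z(vs)}{\varrho v}-\frac12\int_0^sF(\vartheta(s'))ds',\qquad s\in[0,n].
\]
Let $N_0=\lceil\ep^{-3}\rceil$, and let $j(z)$ be the $N_0$-th largest absolute jump of $z$ on $(0,\tau]$, or $0$ if there are fewer jumps. The function $j$ is $2$-Lipschitz. Define
\[
\chi=\min\big(1,(2-4j(z)/\ep)^+\big),\qquad H=\chi\,F(\vartheta(n)+a).
\]

If $\chi>0$ for two paths $z$ and $z'$, each has fewer than $N_0$ jumps exceeding $\ep/2$. Then $|\hat z-\hat z'|_\tau\le CN_0|z-z'|_\tau$, and by Gronwall's inequality,
\[
|\vartheta(n)-\vartheta'(n)|\le CN_0n^3e^{n/4}|z-z'|_\tau.
\]
If $\chi=0$ for one of the paths, then $|H-H'|\le|\chi-\chi'|$. Since $\chi$ is $8/\ep$-Lipschitz, $H$ is $e^{7n}$-Lipschitz for large $n$.

The system involves only the state $(X+\varsigma B,a)$. This state is driven by the L\'evy process $L+\varsigma B$, which has a Gaussian part. So Theorem~\ref{thm: sufficient} gives existence, uniqueness and the continuous function $\Psi$.

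Along the solution, $P_s:=p(vs)/\varrho$ is a martingale with values in $[-1,1]$, and
\[
d\vartheta(s)=\big(P_s-\tfrac12F(\vartheta(s))\big)ds+d\mc M(s),\qquad\vartheta(0)=0.
\]
Here $\mc M$ is a L\'evy martingale with variance rate $1$ and jumps bounded by $\ep n^3$. By Markov's inequality, the event $\{\chi<1\}$ has probability at most $\tau\nu(|\zeta|>\ep/4)/N_0\le Cn\ep$.

\emph{Step 2: a subsolution.} Put
\[
f(s,y)=F(y+\psi(s,y)),\qquad \psi(s,y)=\log\Big(1+\frac{e^{(n-2s)/32}}{\sqrt{\cosh(y/2)}}\Big).
\]
We claim that
\begin{equation}
\label{eq: subsolution}
\mc Lf:=f_s+\tfrac12f_{yy}+\big(f-\tfrac12F(y)\big)f_y\ge0.
\end{equation}
Write $F=F(y)$ and $\pi=1-e^{-\psi}\in(0,1)$. We have $F'=(1-F^2)/2$ and $F''=-FF'$, and
\[
\psi_s=-\frac{\pi}{16},\qquad \psi_y=-\frac{\pi F}4,\qquad \psi_{yy}=-\frac{\pi(1-F^2)}8+\frac{\pi(1-\pi)F^2}{16}.
\]
Since $(\log F')'\ge-1$, integration of $F'$ from $y$ to $y+\psi$ gives $f-F\ge\pi(1-F^2)/2$. Using $|\psi_y|\le1/4$, we obtain
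\begin{align*}
\frac{\mc Lf}{F'(y+\psi)}&=\psi_s+\tfrac12\psi_{yy}+\tfrac12(1-\psi_y^2)(f-F)-\tfrac12(1+\psi_y)F\psi_y\\
&\ge\pi\Big[-\tfrac1{16}-\tfrac1{16}(1-F^2)+\tfrac{15}{64}(1-F^2)+\tfrac3{32}F^2\Big]\ge0.
\end{align*}
This is \eqref{eq: subsolution}. The same formulas show that $0\le f_y\le1$ and that $f_{yyy}$ is bounded by an absolute constant. Finally,
\[
f(n,y)\le F(y+\omega),\qquad f(0,0)=\frac1{1+2\omega}\ge1-2\omega.
\]

\emph{Step 3: comparison.} Take $a=\omega$ and $D(s)=f(s,\vartheta(s))-P_s$. By It\^o's formula, Taylor's formula and \eqref{eq: subsolution}, the drift of $D$ is at least
\[
\mc Lf-f_yD-C\ep n^3\ge-D^+-C\ep n^3.
\]
Also $D(n)^+\le2\cdot\bm 1_{\chi<1}$. Hence $ED(s)^+\le C\ep n^4+\int_s^nED(s')^+ds'$, and so $D(0)\le Cn^4e^{-n}\le\omega$. This gives $\Psi(\omega)\ge1-3\omega$. For $a=-\omega$, apply the same argument to $-\vartheta$, $-P_s$ and $-\mc M$.
\end{proof}

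\begin{proof}[Proof of Theorem~\ref{thm: necessary}]
Since \eqref{eq: test} fails, $\sigma_L=0$, and Lemma~\ref{lemma: block} applies.

\emph{Step 1: making the response linear.} We do not know $\Psi$ between $-\omega$ and $\omega$, so we randomize the input. Let $\iota=\sqrt\omega$, and let $\mc U$ be uniform on $[0,1]$. For $c\in[\iota,1-\iota]$,
\[
E\Psi\Big(\omega\cl\frac{c-\mc U}{\iota}\Big)=(c-\iota)\Psi(\omega)+(1-c-\iota)\Psi(-\omega)+\iota\int_{-1}^1\Psi(\omega s)ds.
\]
This is affine in $c$ with slope at least $1$. It is at least $1-7\iota$ at $c=1-\iota$, and at most $-1+7\iota$ at $c=\iota$. So there is a $1$-Lipschitz affine map $c:[-1,1]\to[\iota,1-\iota]$ such that $A(y,u)=\omega\cl((c(y)-u)/\iota)$ satisfies
\begin{equation}
\label{eq: linear}
E\Psi(A(y,\mc U))=(1-7\iota)y,\qquad y\in[-1,1].
\end{equation}
The function $A$ is $\iota$-Lipschitz in each variable, and $P(|A(y,\mc U)|<\omega)=2\iota$. Since $\Psi\le1$ and $\Psi(-\omega)\le0$, \eqref{eq: linear} gives $P(A(y,\mc U)=-\omega)\le7\iota+1-y$. Arguing in the same way for the other sign,
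\begin{equation}
\label{eq: saturation}
P\big(A(y,\mc U)\ne s\omega\big)\le9\iota+1-sy,\qquad s=\pm1.
\end{equation}

\emph{Step 2: the cascade.} For $k\ge1$, put
\[
n_k=n_1(1+\tfrac1{512})^{k-1},\qquad \iota_k=e^{-n_k/64},\qquad \varrho_1=1,\qquad \varrho_{k+1}=(1-7\iota_k)\varrho_k.
\]
Take $n_1$ so large that $\sum\iota_k\le1/100$. Then $\varrho_k\ge1/2$. Let $\omega_k,\tau_k,H_k,\Psi_k,A_k$ correspond to $(n_k,\varrho_k)$. Since $V$ is nondecreasing,
\[
\sum_kn_kV(e^{-2n_k})\le257\int_0^{e^{-n_1}}\frac{V(\ep)}\ep\,d\ep.
\]
The integral is finite, so by increasing $n_1$ we can ensure that $\sum_k(\tau_k+2/n_k)\le T$. Place adjacent intervals in $(0,T]$ in the order
\[
\dots,\ I_3',\ I_3,\ I_2',\ I_2,\ I_1',\ I_1,\qquad |I_k|=\tau_k,\quad |I_k'|=2/n_k,
\]
accumulating at $0$. Let $H_k$ act on the increments over $I_k$.

Normalize the increments of $w$ over the two halves of $I_k'$ by the factor $\sqrt{n_k}$, and apply the standard normal distribution function. This gives two $\sqrt{n_k}$-Lipschitz functionals $\mc U_k$ and $\mc U_k'$, which are independent and uniform when $w=B$. Put $\xi_k=1$ in case $(i)$, and $\xi_k=\cl((2\mc U'_k-1)/\iota_k)$ in case $(ii)$. For a pair of paths $(x,w)$, consider the recursion
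\begin{equation}
\label{eq: recursion}
a_k=A_k(\xi_ky_{k+1},\mc U_k),\qquad y_k=H_k(x,w,a_k),\qquad k\ge1.
\end{equation}
Here $y_k$ is $\iota_k$-Lipschitz in $y_{k+1}$ and $2e^{7n_k}$-Lipschitz in $(x,w)$. So \eqref{eq: recursion} has exactly one solution $(y_k)$ in $[-1,1]^{\mb N}$, and $y_k$ is a Borel function of the paths up to the end of $I_k$. Define $G_0(x,w)=y_1$. Since $\sum_{j<k}n_j=512(n_k-n_1)$, its Lipschitz constant is at most
\[
\sum_k2e^{7n_k}\prod_{j<k}\iota_j=2e^{8n_1}\sum_ke^{-n_k}<\infty.
\]

\emph{Step 3: two solutions in case $(i)$.} For $l\ge1$, define a random chain by $y^l_{l+1}=1$ and the following rule for $k=l,\dots,1$. Put $a^l_k=A_k(y^l_{k+1},\mc U_k)$, solve the system of Lemma~\ref{lemma: block} on $I_k$ with this input, and let $y^l_k$ be the resulting value of $H_k$. By \eqref{eq: linear},
\begin{equation}
\label{eq: martingale}
E[\varrho_ky^l_k|\mc F_{\max I_{k+1}}]=\varrho_{k+1}y^l_{k+1}.
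\end{equation}
In particular, $Ey^{l+1}_{l+1}=1-7\iota_{l+1}$. By \eqref{eq: saturation}, we have $a^l_l=a^{l+1}_l=\omega_l$ outside an event of probability at most $25\iota_l$. When these inputs agree, the chains $l$ and $l+1$ agree at all indices $k\le l$.

By the Borel--Cantelli lemma, $(a^l_k,y^l_k)$ is almost surely eventually constant in $l$. The limits $(a_k,y_k)$ obey the same rule, and \eqref{eq: martingale}, for every $k$. Put $p(t)=E[y_1|\mc F_t]$ and $X=\int_0^\cdot p\,dt+L$. By \eqref{eq: martingale}, $p(t)=\varrho_kE[y_k|\mc F_t]$ on $I_k$. So on $I_k$, the process $p$ and the increments of $X$ are those of the solution in Lemma~\ref{lemma: block} with input $a_k$.

Hence $(y_k)$ solves \eqref{eq: recursion} for the paths $(X,B)$, and $y_1=G_0(X,B)$. We have found a solution with $Ep(t)=\lim_k\varrho_k\ge1/2$. Starting the chains at $-1$ gives a solution with $Ep(t)\le-1/2$.

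\emph{Step 4: no solution in case $(ii)$.} Put $\Sigma=\prod_{j<k}(\xi_j/E\xi_j^2)$ for $t\in I_k$, and $\Sigma=0$ for all other $t$. For $j<k$ the interval $I_j'$ lies after $I_k$, so $\Sigma$ is a function of $(t,B^t)$. Since $E\xi_j^2\ge1-\iota_j$, we have $|\Sigma|\le2$.

Suppose that $(X,p)$ is a solution, and evaluate \eqref{eq: recursion} along $(X,B)$. We claim that
\[
E\Big[y_1\prod_{j<k}\frac{\xi_j}{E\xi_j^2}\,\Big|\,\mc F_{\max I_k}\Big]=\varrho_ky_k,\qquad E[y_k|\mc F_{\min I_k}]=\Psi_k(a_k).
\]
The first identity is trivial for $k=1$. If it holds for $k$, then $(X,p)$ solves the system of Lemma~\ref{lemma: block} on $I_k$, and uniqueness gives the second identity. Multiply the second identity by $\varrho_k\xi_k/E\xi_k^2$ and average over $\mc U_k$ and $\mc U_k'$ using \eqref{eq: linear}. This gives the first identity for $k+1$, and the claim follows.

Let $s_k$ and $s_k'$ in $\{-1,1\}$ be the signs of $a_k$ and $\xi_k$. The second identity gives $E[1-s_ky_k]\le3\omega_k+4\iota_k\le7\iota_k$. Also $P(|\xi_k|<1)=\iota_k$. By \eqref{eq: saturation},
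\[
P(s_k\ne s_k's_{k+1})\le9\iota_k+E\big[1-|\xi_k|s_{k+1}y_{k+1}\big]\le17\iota_k.
\]
Thus, for every $l$, we have $s_1=s_1'\cdots s_l's_{l+1}$ with probability at least $3/4$.

Let $\mc G_l$ be generated by the increments of $(B,L)$ after $I_l'$. The symmetric sign $s_l'$ is independent of $\mc G_l\vee\mc F_{\min I_l'}$, and the other factors of the product are measurable with respect to this $\sigma$-field. So the product has conditional mean zero given $\mc G_l$, and therefore
\[
E\big|E[s_1|\mc G_l]\big|\le1/2\quad\text{for all }l.
\]
But $\mc G_l$ increases to $\mc F_T$ up to null sets, so the left hand side tends to $E|s_1|=1$. This is a contradiction.
\end{proof}

\section{Solution of the time-advanced FBSDE with Malliavin derivatives}
\label{sec: FBSDE}

We return to the memory variables of~\cite{Dahl}. Let $X$ and $B$ be real valued, and let $X$ have a given bounded deterministic past on $(-\infty,0]$. For $i=1,2$ and $\delta_i\ge0$, put
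\[
Y_i(t)=X(t-\delta_i),\qquad\Lambda_i(t)=\int_{(t-\delta_i)^+}^tX(s)dB(s),\qquad \bm X=(X,Y_1,Y_2,\Lambda_1,\Lambda_2).
\]
Consider the coupled system
\begin{equation}
\label{eq: noisyFBSDE}
\begin{array}{lll}
dX(t)&=&b(t,\bm X(t),p(t))dt+\sigma(t,\bm X(t))dB(t)+dL(t),\\[\smallskipamount]
dp(t)&=&-E[\mu(t)|\mc F_t]dt+d\mc N(t),\qquad p(T)=h(\bm X(T)).
\end{array}
\end{equation}
Here $p$ is vector valued and $\mc N$ is a square integrable martingale starting at $0$. When $\sigma_L=0$, it has the usual form $d\mc N=q\,dB+\int r\,\tilde N(dt,d\zeta)$. With $F_j(t)=F_j(t,\bm X(t),p(t))$, the driver is
\[
\mu(t)=F_0(t)+\sum_{i=1}^2\Big\{F_i(t+\delta_i)\bm 1_{[0,T-\delta_i]}(t)+\int_t^{(t+\delta_i)\wedge T}D_tF_{2+i}(s)\,ds\Big\}.
\]
As in~\cite{DMOR}, $E[D_tF|\mc F_t]$ denotes the $dB$-integrand in the martingale representation of $F\in L^2(P)$.

\begin{theorem}
\label{thm: Malliavin}
Assume \eqref{eq: test} and \eqref{eq: lower}. Suppose that the coefficients are Borel and that, uniformly in $t$:
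\begin{itemize}
\item $b$ and $\sigma$ are Lipschitz and bounded at the origin, and $h$ is bounded and Lipschitz;
\item $|F_j|\le C(1+|p|)$, and $F_j$ is Lipschitz in $(\bm x,p)$ on each set $\{|p|\le R\}$.
\end{itemize}
Then, for all $T,\delta_1,\delta_2$, the system \eqref{eq: noisyFBSDE} has exactly one solution with $p$ bounded.
\end{theorem}

\begin{proof}
The state $(X,\int_0^\cdot XdB)$ satisfies an equation of the form \eqref{eq: FSDE} with $\bm e=(1,0)$, and $\bm X(t)$ is a Lipschitz functional of its past. For $t\le t'\le s$, the It\^o isometry gives
\[
E\Big[\int_{t'}^sE[D_uF|\mc F_u]du\,\Big|\,\mc F_t\Big]=E\big[F\,(B(s)-B(t'))\,\big|\,\mc F_t\big].
\]
By Fubini's theorem, the backward equation is therefore equivalent to \eqref{eq: BSDE} with
\begin{align*}
G={}&h(\bm X(T))+\int_t^TF_0(s)ds\\
&+\sum_{i=1}^2\int_t^T\Big\{F_i(s)\bm 1_{s\ge t+\delta_i}+F_{2+i}(s)\big(B(s)-B(t\vee(s-\delta_i))\big)\Big\}ds.
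\end{align*}
A bounded solution satisfies $\|p(t)\|_\infty\le C+C\int_t^T\|p(s)\|_\infty ds$, and hence $|p|\le R$ for a constant $R$ determined by the data. The same bound holds if the argument $p$ of the $F_j$ is projected onto the ball of radius $R$. The projected system thus has the same bounded solutions. It satisfies (A2) with $\kappa=C(1+|w|_T)$, so Theorem~\ref{thm: sufficient} applies.
\end{proof}

\section{Nash equilibria in games with delay and noisy memory}
\label{sec: games}

Two players with full information choose progressively measurable controls $u_i$ with values in compact intervals $\mc A_i$. Write $\bm u=(u_1,u_2)$. With $\bm X$ as in Section~\ref{sec: FBSDE}, the state is
\[
dX(t)=\big[\bm b(t)\cdot\bm X(t)+c_1(t)u_1(t)+c_2(t)u_2(t)\big]dt+\big[\bm\sigma(t)\cdot\bm X(t)+\sigma_0(t)\big]dB(t)+dL(t).
\]
Player $i$ maximizes the recursive utility $J_i(\bm u)=W_i(0)$, where
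\[
W_i(t)=E\Big[h_i(X(T))+\int_t^T\big\{\alpha_i(s)W_i(s)+g_i(s,\bm X(s),\bm u(s))\big\}ds\,\Big|\,\mc F_t\Big].
\]
The aggregator is affine in $W_i$, as in the example of~\cite[Section 6]{Dahl}. We assume the following, uniformly in $t$.

\begin{itemize}
\item $EL(1)^2<\infty$, and $\bm b,\bm\sigma,\sigma_0,c_i,\alpha_i$ are bounded, Borel and deterministic.
\item The Borel functions $g_i$ are bounded at $\bm x=0$. Both $g_i(t,\cdot,\cdot)$ and $h_i$ have bounded Lipschitz gradients.
\item $h_i$ is concave, $g_i$ is concave in $(\bm x,u_i)$, and for some $c>0$,
\[
\sum_{i=1}^2\big(\partial_{u_i}g_i(t,\bm x,\bm u)-\partial_{u_i}g_i(t,\bm x,\bm u')\big)(u_i-u_i')\le-c|\bm u-\bm u'|^2.
\]
\end{itemize}

The last inequality concerns only the static game at a frozen state. It holds, for example, if each $g_i$ is strongly concave in $u_i$ and does not depend on the other control.

\begin{theorem}
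\label{thm: Nash}
Assume \eqref{eq: test} and \eqref{eq: lower}. Then this game has exactly one Nash equilibrium, for every horizon $T$ and all memory spans $\delta_1,\delta_2$.
\end{theorem}

\begin{proof}
With $\lambda_i(t)=\exp\int_0^t\alpha_i\,ds$, we have $J_i=E[\lambda_i(T)h_i(X(T))+\int_0^T\lambda_ig_i\,ds]$. Let $R(t,\cdot)$ vanish before time $t$ and solve
\[
d_sR(t,s)=\bm b(s)\cdot\bm R(t,s)ds+\bm\sigma(s)\cdot\bm R(t,s)dB(s),\qquad R(t,t)=1,
\]
where $\bm R$ is formed from $R$ as $\bm X$ is from $X$. Then $\bm R(t,\cdot)$ is a function of $(t,B^t)$, and $\sup_tE\sup_s|\bm R(t,s)|^2<\infty$. By the stochastic Fubini theorem, adding a process $v$ to $u_i$ changes $\bm X(s)$ by $\int_0^s\bm R(t,s)c_i(t)v(t)dt$.

Hence $J_i$ is concave in $u_i$. Its derivative in the direction $v$ is $E\int_0^T\lambda_i(\partial_{u_i}g_i+c_ip_i)v\,dt$, where
\begin{equation}
\label{eq: adjoint}
p_i(t)=E\Big[\frac{\lambda_i(T)}{\lambda_i(t)}h_i'(X(T))R(t,T)+\int_t^T\frac{\lambda_i(s)}{\lambda_i(t)}\nabla_{\bm x}g_i(s)\cdot\bm R(t,s)ds\,\Big|\,\mc F_t\Big].
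\end{equation}
So $\bm u$ is a Nash equilibrium if and only if, almost everywhere,
\[
\big(\partial_{u_i}g_i(t,\bm X(t),\bm u(t))+c_i(t)p_i(t)\big)(v-u_i(t))\le0\quad\text{for all }v\in\mc A_i,\ i=1,2.
\]
This strongly monotone variational inequality has a unique solution $\hat{\bm u}(t,\bm X(t),p(t))$, and $\hat{\bm u}$ is Lipschitz in $(\bm x,p)$. Insert it into the state equation and into \eqref{eq: adjoint}. The Nash equilibria then correspond one to one to the solutions of a system \eqref{eq: FSDE}--\eqref{eq: BSDE}. This system satisfies (A1), and it satisfies (A2) with $\kappa=C\sup_s|\bm R(t,s)|$. Theorem~\ref{thm: sufficient} completes the proof.
\end{proof}

Note that the adjoint process \eqref{eq: adjoint} of each player contains the memory variables of both players, since a change in either control moves all of them.

For rewards with general memory, the integral test cannot be dropped.

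\begin{theorem}
\label{thm: noNash}
Suppose that \eqref{eq: test} fails, and let $T>0$. Consider the game with controls in $[-2,2]$, state $dX=u_1dt+dL$, $X(0)=0$, and performance functions
\[
J_1=-E\int_0^T(u_1(t)-u_2(t))^2dt,\qquad J_2=-E\int_0^T(u_2(t)-G(t))^2dt.
\]
Each $J_i$ is strictly concave in $u_i$. If $G(t)=G_0(X,B)$ as in Theorem~\ref{thm: necessary}$(i)$, the game has at least two Nash equilibria. If $G(t)=\Sigma(t,B^t)G_0(X,B)$ as in Theorem~\ref{thm: necessary}$(ii)$, it has none.
\end{theorem}

\begin{proof}
The control $u_2$ does not affect $X$, and $|G|\le2$. So each $J_i$ is strictly concave in $u_i$, and the unique best responses are $u_1=u_2$ and $u_2(t)=E[G(t)|\mc F_t]$. The equilibria are therefore exactly the solutions of the systems in Theorem~\ref{thm: necessary}.
\end{proof}

\section{Conclusion}

For the FBSDEs with memory of Section~\ref{sec: problem}, and for L\'evy noise whose truncated variance satisfies \eqref{eq: lower} or is regularly varying, existence for all data and uniqueness for all data are each equivalent to $\int_0^1V(\ep)\,d\ep/\ep=\infty$. When this holds, the time-advanced equations of Section~\ref{sec: FBSDE} are uniquely solvable on every horizon, and the concave games of Theorem~\ref{thm: Nash} have a unique equilibrium.

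We have not decided whether \eqref{eq: lower} can be removed for very lacunary L\'evy measures. Nor have we decided whether less noise suffices when the coefficients depend only on finitely many delays and noisy memories, since our counterexamples use general path functionals.

\end{document}
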